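\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{How many rounds of sensing does the ideal dictionary need?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how accurately the \textit{ideal dictionary}, the minimizer of the complete-data Lasso objective at a fixed Frobenius norm, can be estimated from compressive block measurements. Each of $N$ i.i.d.\ blocks in the unit ball of $\R^n$ is observed once, through $m<n$ noiseless linear measurements, and the sensing matrices are chosen in $T$ rounds. The dimensions and $T$ are fixed, and the block distribution is assumed to be regular: the objective grows quadratically away from the ideal dictionary, and simultaneously active atoms are well conditioned. We prove that the minimax squared error has order
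$$N^{-1}+N^{-2T/(n-m)},$$
up to a polylogarithmic factor in the second term. Thus no random or deterministic design fixed in advance attains the rate $1/N$ when $n-m\geq3$. That rate is impossible with fewer than $(n-m)/2$ rounds, and it is attained with more than $(n-m)/2$ rounds, even from one measurement per block. The lower bound uses nested slabs that a sensor can discover only one round at a time. The matching scheme uses Gaussian matrices with one spiked direction. It is not computationally efficient.
\end{abstract}

\begin{IEEEkeywords}
Blind compressed sensing, dictionary learning, adaptive sensing, minimax lower bounds.
\end{IEEEkeywords}

\section{Introduction}

Dictionary Learning (DL) fits a sparse representation to the blocks of an image. In blind compressed sensing \cite{GE}, this must be done from a few linear measurements of each block. Aghagolzadeh and Radha \cite{AR} proposed a benchmark for the task that needs no generative model: the learned dictionary should be close to the ideal dictionary, which DL would produce from the complete image. They measure each of the $N$ blocks with its own Gaussian matrix, and they argue that a dictionary update then deviates from its complete-data counterpart by a squared error of order $1/N$ \cite[Theorem 7 and the remark after it]{AR}. Their analysis leaves two questions.

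\begin{itemize}
\item {\bf Unknown coefficients:} The bound concerns one update in which both learners are given the same coefficient vectors. The extension to the full iteration is left open. Can any algorithm keep the rate $1/N$ when it has only the measurements?
\item {\bf Design of the sensor:} Deterministic matrices and online processing are the two directions proposed in \cite{AR}. An online learner could also use its current dictionary to decide how later blocks are measured. How much can be gained in these ways?
\end{itemize}

We answer both questions for i.i.d.\ bounded blocks whose distribution is regular (Definition \ref{def:reg}). Let $n$ be the block size and $m$ the number of measurements per block, and suppose that the sensing matrices are chosen in $T$ rounds. Theorems \ref{thm:lower} and \ref{thm:upper} give
\begin{equation}\label{eq:main}
c\left(\frac1N+N^{-\frac{2T}{n-m}}\right)\ \leq\ \text{minimax squared error}\ \leq\ C\left(\frac1N+(\log N)^C N^{-\frac{2T}{n-m}}\right).
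\end{equation}
The lower bound is local. It holds in every total variation neighborhood of every regular distribution whose objective is twice continuously differentiable near its minimizer. These are statements about growing $N$, and the constants depend on the dimensions, the Lasso penalty, the regularity and $T$.

The case $T=1$ covers all sensing matrices fixed in advance, followed by any amount of computation. Our main finding concerns $T>1$. Each further round adds exactly $2/(n-m)$ to the exponent until the complete-data rate is reached. The number of rounds required is therefore determined by the number of \textit{missing} measurements.

The mechanism is as follows. The gradient of the DL objective has a kink on each hyperplane where an atom becomes active. Structure of width $h$ near a kink can move the ideal dictionary by about $h$, and it can be hidden from all measurements that are not aligned with the normal of the kink to within $h$. If that normal is known to accuracy $\rho$, then $N$ subspaces of dimension $m$ cover the possible normals to accuracy $\rho N^{-1/(n-m)}$. The normal is itself determined by the unknown dictionary, so a round can improve the accuracy by only this factor.

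Section \ref{sec:problem} defines the problem and reviews earlier work. Section \ref{sec:math} proves the lower bound, and Section \ref{sec:alg} gives the matching scheme. Section \ref{sec:results} contains consequences and an example, and Section \ref{sec:concl} concludes.

\subsection{Notation}
A dictionary $D\in\R^{n\times p}$ has columns $d_i$, and $D_S$ consists of the columns indexed by $S$. We assume $1\leq m<n$ and put
$$q=n-m.$$
The symbol $\|\cdot\|$ is the Euclidean or Frobenius norm, $B$ is the closed unit ball of $\R^n$, and $e_i$ is a standard basis vector. We write $s_{\min}(D_S)=\min_{\|u\|=1}\|D_Su\|$, which is $+\infty$ for empty $S$, and $u_+=\max(u,0)$. For a random quantity, $\|X\|_{L^s}=(\E\|X\|^s)^{1/s}$. The image of a signed measure $\nu$ under $x\mapsto\Phi x$ is $\Phi_\sharp\nu$. Minimizers are selected measurably. Positive constants $c,C$ may change from line to line. They may depend on $n,p,T$, on the parameters $\lambda,\kappa$ below and, in the lower bound, on $P_*$ and $\varepsilon$. They never depend on $N$.

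\section{Problem Statement and Prior Art}\label{sec:problem}

\subsection{The ideal dictionary}
Fix $\lambda>0$. For a probability law $P$ on $B$, let
$$L(x,D)=\min_\alpha\ \tfrac12\|x-D\alpha\|^2+\lambda\|\alpha\|_1,\qquad \psi_P(D)=\E_{x\sim P}L(x,D).$$
As in \cite{AR}, dictionaries are normalized to lie in $\cD=\{D:\|D\|=\sqrt p\}$. The ideal dictionary $D_P$ minimizes $\psi_P$ over $\cD$. Corollary \ref{cor:image} treats the minimizer for the realized image. The objective is invariant under signed permutations $\Pi$ of the columns, so the error is measured by $\dist(D,D')=\min_\Pi\|D-D'\Pi\|$. We call $D\Pi$ a copy of $D$.

We use standard facts about the Lasso \cite{Tib}. A vector $\alpha$ is a solution if and only if $D^T(x-D\alpha)\in\lambda\partial\|\alpha\|_1$. All solutions have the same residual $r(x,D)=x-D\alpha$, which is the unique maximizer in
\begin{equation}\label{eq:dual}
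L(x,D)=\max\{r^Tx-\tfrac12\|r\|^2:\ \|D^Tr\|_\infty\leq\lambda\}.
\end{equation}
On $B$ we have $0\leq L\leq\frac12$ and $\|\alpha\|_1\leq1/(2\lambda)$, and $L(\cdot,D)$ is $1$-Lipschitz.

\begin{definition}[Regular law]\label{def:reg}
Let $0<\kappa\leq1$. A law $P$ on $B$ is $\kappa$-\textit{regular} if:
\begin{itemize}
\item[(R1)] $\psi_P(D)-\psi_P(D_P)\geq\kappa\dist(D,D_P)^2$ for all $D\in\cD$;
\item[(R2)] for all $x\in B$ and all $D\in\R^{n\times p}$ with $\|D-D_P\|\leq\kappa$, the set $J=\{i:|d_i^Tr(x,D)|\geq\lambda-\kappa\}$ satisfies $s_{\min}(D_J)\geq\kappa$.
\end{itemize}
It is \textit{regular} if it is $\kappa$-regular for some $\kappa$.
\end{definition}

Condition (R1) makes the complete-data problem well posed. By compactness, (R2) holds for some $\kappa$ exactly when, for every $x\in B$, the atoms of $D_P$ with $|d_i^Tr|=\lambda$ are linearly independent. This is the usual condition for uniqueness of the Lasso solution; see \cite{Mairal} for a similar assumption. We do not restrict $p$, and the blocks need not be sparse.

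\subsection{Sensing in rounds}
\begin{definition}[$T$-round scheme]
Blocks $x_1,\dots,x_N$ are drawn independently from $P$. In each of $T$ rounds, the learner selects a batch of unmeasured blocks and a matrix $\Phi_j\in\R^{m\times n}$ for each of them, and then receives $y_j=\Phi_jx_j$. These choices may depend on earlier rounds and on private randomness. After the last round, the learner returns a dictionary $\hat D$.
\end{definition}

The Block-based Independent Gaussian (BIG) measurements of \cite{AR}, whose entries are independent centered Gaussians of variance $1/m$, use one round.

\subsection{Prior art}
Gleichman and Eldar \cite{GE} obtain uniqueness by constraining the dictionary. The sequel \cite{AR2} to \cite{AR} removes such constraints for exactly $k$-sparse random blocks and $m>2k$. Jung, Eldar and G\"ortz \cite{JEG} prove minimax lower bounds of order $1/N$ for a generating dictionary and uncompressed data. The closest statistical result is due to Azizyan, Krishnamurthy and Singh \cite{AKS}. They estimate a covariance matrix from one random projection of each sample at the parametric rate, even for $m=1$. By \eqref{eq:main}, the ideal dictionary behaves differently.

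Rounds of adaptivity have been studied for the recovery of a single sparse vector or low-rank matrix \cite{IPW,PW,KW} and in property testing \cite{CG}. We know of no earlier bound of this kind for dictionary learning.

Several of our tools are borrowed. The lower bound follows the logic of pointer chasing \cite{NW,CG} and uses moment matching near a kink \cite{LNS}. The dimension-dependent instability of recovering a law from its projections is familiar from quantitative Cram\'er--Wold theory \cite{BG,CFMW}. The upper bound samples frequencies from a Fourier representation \cite{Barron}, uses a multilevel decomposition \cite{Giles}, and estimates gradients from partial observations, as \cite{CSS} does for the squared loss. The new ingredients are a construction in which the ideal dictionary serves as the pointer, and an estimator of the Lasso gradient that is accurate on a whole ball of dictionaries.

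\section{Mathematical Analysis}\label{sec:math}

We first prove two stability lemmas. We then construct the hard laws and show that each round uncovers only one of their layers.

\subsection{Stability}
A \textit{pattern} is a vector $\sigma\in\{-1,0,1\}^p$. Let $S$ be its support. If $D_S$ has full column rank, define
$$\alpha^\sigma_S=(D_S^TD_S)^{-1}(D_S^Tx-\lambda\sigma_S),\qquad \alpha^\sigma_{S^c}=0,\qquad r^\sigma=x-D\alpha^\sigma.$$
The \textit{slacks} of $\sigma$ are $\sigma_i\alpha_i^\sigma$ for $i\in S$ and $\lambda\pm d_i^Tr^\sigma$ for $i\notin S$. They are affine in $x$. If all are nonnegative, then $\alpha^\sigma$ solves the Lasso.

Let $P$ be $\kappa$-regular and put $\cN=\{D:\|D-D_P\|<\kappa\}$. On $B\times\cN$, every Lasso solution is supported in $J$. By (R2), the solution $\alpha=\alpha(x,D)$ is therefore unique. It equals $\alpha^\sigma$ for its own sign pattern $\sigma$, whose slacks are nonnegative.

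\begin{lemma}\label{lem:lasso}
Let $(x,D)\in B\times\cN$. If $s_{\min}(D_S)\geq\kappa/4$ and all slacks of $\sigma$ are at least $-\delta$, then $\|\alpha^\sigma-\alpha\|\leq C\delta$. Moreover, $L(x,\cdot)$ is differentiable on $\cN$, and its gradient
$$G(x,D)=-r(x,D)\,\alpha(x,D)^T$$
is bounded by $C$ and $C$-Lipschitz in $D$.
\end{lemma}

\begin{proof}
Both $\alpha^\sigma$ and $\alpha$ are bounded, so we may assume that $\delta$ is small. Obtain $\beta$ from $\alpha^\sigma$ by setting the entries with $\sigma_i\alpha^\sigma_i<0$ to zero. Obtain $w$ by clipping the entries of $D^Tr^\sigma$ to $[-\lambda,\lambda]$. Each operation changes each entry by at most $\delta$. Since $D_S^Tr^\sigma=\lambda\sigma_S$, we have $w\in\lambda\partial\|\beta\|_1$. Monotonicity of the subdifferential gives
$$0\leq\langle w-D^Tr,\beta-\alpha\rangle\leq-\|D(\beta-\alpha)\|^2+C\delta\|\beta-\alpha\|.$$
Hence $\|r^\sigma-r\|\leq C\sqrt\delta$, which implies $S\subseteq J$ for small $\delta$. Now $\beta-\alpha$ is supported in $J$, and the same inequality gives $\kappa^2\|\beta-\alpha\|\leq C\delta$. This proves the first claim.

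Let $D'\in\cN$ with $\|D'-D\|\leq\kappa/2$, and let $\sigma$ be the sign pattern of $\alpha(x,D)$. Along the segment from $D$ to $D'$, the vector $\alpha^\sigma$ and its slacks are $C$-Lipschitz. The first claim, applied at $D'$, gives $\|\alpha(x,D')-\alpha(x,D)\|\leq C\|D'-D\|$. Since $\cN$ is convex, $\alpha$ is $C$-Lipschitz throughout. The gradient formula is Danskin's theorem for a unique minimizer over a compact set.
\end{proof}

If $P$ also has a density, then $\psi_P$ is $C^2$ on $\cN$. Indeed, by (R2) no slack of a pattern that occurs can vanish identically in $x$. For each $D$, almost every $x$ therefore has strictly positive slacks, so that $L(x,\cdot)$ is smooth near $D$. Dominated convergence applies by Lemma \ref{lem:lasso}.

For the rest of this section, fix a regular law $P_*$ with ideal dictionary $D_*$, and assume that $\psi_{P_*}$ is $C^2$ near $D_*$. Put $\cU=\{D\in\cD:\|D-D_*\|\leq\rho_*\}$.

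\begin{lemma}\label{lem:mix}
For every sufficiently small $\rho_*$, there are $\varepsilon_0,\kappa>0$ with the following property. For all $\varepsilon\leq\varepsilon_0$ and all laws $Q$ on $B$, the law $P=(1-\varepsilon)P_*+\varepsilon Q$ is $\kappa$-regular. A copy $D_P$ of its ideal dictionary lies within $\rho_*/2$ of $D_*$. This copy is the only critical point of $\psi_P|_{\cD}$ in $\cU$, and
\begin{equation}\label{eq:two}
\kappa\|D-D_P\|^2\leq\psi_P(D)-\psi_P(D_P)\leq C\|D-D_P\|^2\qquad(D\in\cU).
\end{equation}
\end{lemma}

\begin{proof}
Let $P_*$ be $\kappa_*$-regular, and take $\rho_*\leq\kappa_*/2$. Use orthogonal projection onto the tangent space at $D_*$ as a chart for $\cU$. By (R1), $\psi_{P_*}$ has a positive definite Hessian at the center of the chart, so it is strongly convex there if $\rho_*$ is small. By Lemma \ref{lem:lasso}, $\psi_Q$ has a $C$-Lipschitz gradient, uniformly in $Q$. For small $\varepsilon_0$, all the functions $\psi_P$ are thus uniformly strongly convex and smooth in the chart. For every $D\in\cD$,
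$$\psi_P(D)-\psi_P(D_*)\geq(1-\varepsilon)\kappa_*\dist(D,D_*)^2-\varepsilon/2.$$
For small $\varepsilon_0$, the right side exceeds a positive constant when $\dist(D,D_*)\geq\rho_*/2$. These two facts give the claims about $D_P$, as well as \eqref{eq:two} and (R1). Condition (R2) is inherited from $P_*$ when $\kappa\leq\kappa_*/2$.
\end{proof}

\subsection{Nested slabs}
We first locate a kink. Order the columns of $D_*$ so that $d_1$ is a longest one. Then $\|d_1\|>\lambda$. Otherwise $L(x,D_*)$ would take its largest possible value $\frac12\|x\|^2$ on all of $B$, making $\psi_{P_*}$ constant and contradicting (R1). The point $x_0=\lambda d_1/\|d_1\|^2$ is thus interior to $B$, and $r(x_0,D_*)=x_0$. For $i\neq1$ we have $|d_i^Tx_0|<\lambda$, because equality would force $d_i=\pm d_1$, contrary to (R2).

By continuity, we can choose $w_0\in(0,1)$ and $\rho_*$ so that the following holds. Suppose that $D\in\cU$ has first column $av$, where $a>0$ and $\|v\|=1$, and write
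\begin{equation}\label{eq:coord}
x=(\lambda/a+u)v+z,\qquad u\in\R,\quad z\perp v.
\end{equation}
If $|u|,\|z\|\leq w_0$, then $x\in B$ and $\alpha(x,D)=(u_+/a)e_1$. Consequently,
\begin{equation}\label{eq:kink}
G(x,D)=-\frac{u_+}{a}\Big(\frac\lambda av+z\Big)e_1^T.
\end{equation}

Fix $0<\varepsilon\leq\varepsilon_0$. Let $Q_0$ be the uniform density on $B$, and let $D_0\in\cU$ be the ideal dictionary of $P_0=(1-\varepsilon)P_*+\varepsilon Q_0$. Write its first column as $av_0$. This fixes $a$ from now on. For $0<\eta\leq\frac14$, put
$$h_t=\eta^tw_0,\qquad w_t=4^{-t}w_0.$$
Given a unit vector $v_t$, let $\Sigma_t$ be the slab $\{|u|\leq h_t,\ \|z\|\leq w_t\}$ in the coordinates \eqref{eq:coord} with $v=v_t$.

The next lemma places a thinner slab inside the current one and moves the kink onto it. The change is almost invisible unless the measurements are aligned with the new slab.

\begin{lemma}\label{lem:slab}
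There are $\delta_1,\dots,\delta_{T+1}\in(0,\frac14]$ and $c_0,\dots,c_{T+1}>0$ with the following property. For all unit vectors $v_1,\dots,v_{T+1}$ with $\|v_t-v_{t-1}\|\leq\delta_th_{t-1}$, there are probability densities $Q_t=Q_{t-1}+\nu_t$ on $B$, where $Q_t$ depends only on $v_1,\dots,v_t$, such that:
\begin{itemize}
\item[(a)] the ideal dictionary $D_t\in\cU$ of $P_t=(1-\varepsilon)P_*+\varepsilon Q_t$ has first column $av_t$;
\item[(b)] $Q_t\geq c_t/h_t$ on $\Sigma_t$;
\item[(c)] for every matrix $\Phi$ with row space $V$,
$$\|\Phi_\sharp\nu_t\|_{\rm TV}\leq C\min\big\{1,\ \big(h_{t-1}/\gamma(v_t,V)\big)^{q+1}\big\},$$
where $\gamma(v,V)$ is the Euclidean distance from $v$ to $V$.
\end{itemize}
None of the constants depends on $\eta$.
\end{lemma}

\begin{proof}
Claims (a) and (b) hold for $t=0$. Suppose that they hold for $t-1$, and abbreviate $h=h_{t-1}$, $\delta=\delta_t$ and $\psi=\psi_{P_{t-1}}$. We show that every sufficiently small $\delta$ works. The constants below do not depend on $\delta$, $\eta$ or the chosen vectors.

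\textit{Step 1: the new dictionary.} Let $D_t$ minimize $\psi$ among the elements of $\cU$ with first column $av_t$. One competitor is $D_{t-1}$ with its first column replaced. By \eqref{eq:two}, $\|D_t-D_{t-1}\|\leq C\delta h$, so $D_t$ is interior to $\cU$. Criticality gives $\nabla\psi(D_{t-1})=\mu D_{t-1}$ with $|\mu|\leq C$. Hence
$$\|\nabla\psi(D_t)-\mu D_t\|\leq C\delta h.$$
If $a^2<p$, the last $p-1$ columns range over a sphere of fixed positive radius. There is then a multiplier $\mu'$ for which the last $p-1$ columns of $\nabla\psi(D_t)-\mu'D_t$ vanish, and the last display gives $|\mu'-\mu|\leq C\delta h$. If $a^2=p$, those columns of $D_t$ are zero. So are their Lasso coefficients and the corresponding columns of the gradient, and we take $\mu'=\mu$. In both cases,
\begin{equation}\label{eq:force}
\nabla\psi(D_t)-\mu'D_t=ge_1^T,\qquad\|g\|\leq C\delta h.
\end{equation}

\textit{Step 2: the perturbation.} The functions $1,u,\dots,u^q,u_+$ are linearly independent on $[-\frac14,\frac14]$. Hence there are bounded functions $\omega,\tilde\omega$ supported in this interval with
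$$\int\omega=1,\quad\int u^j\omega=0\ \ (1\leq j\leq q),\qquad\int u_+\tilde\omega=1,\quad\int u^j\tilde\omega=0\ \ (0\leq j\leq q).$$
Write $\omega_h(u)=\omega(u/h)/h$, and likewise for $\tilde\omega_h$. Let $U$ be the uniform density on $[-h_t,h_t]$ and put $f=U-U*\omega_h$. Both $f$ and $\tilde\omega_h$ are supported in $[-h/2,h/2]$, have $L^1$ norm at most $C$, and have vanishing moments of orders $0,\dots,q$. Let $\chi$ be a fixed smooth radial cutoff on $v_t^\perp$ with values in $[0,1]$, equal to $1$ for $\|z\|\leq w_t$ and to $0$ for $\|z\|\geq2w_t$. In the coordinates of $v_t$, set
\begin{equation}\label{eq:nu}
\nu_t(x)=\chi(z)\big[\delta f(u)+\tilde\omega_h(u)\ell(z)\big],
\end{equation}
where the affine function $\ell$ is to be chosen. Then $\int\nu_t=0$, and \eqref{eq:kink} gives
$$\int G(x,D_t)\nu_t(x)\,dx=-\frac1a\int\chi(z)\Big[\delta\!\int u_+f+h\ell(z)\Big]\Big(\frac\lambda av_t+z\Big)dz\ e_1^T.$$
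By radial symmetry, the map $\ell\mapsto\int\chi\ell\,(\frac\lambda av_t+z)\,dz$ sends $\ell_0+\ell_1^Tz$ to $c'\ell_0v_t+c''\ell_1$, with constants $c',c''>0$. It is therefore a bijection onto $\R^n$. Since $|\int u_+f|\leq Ch$, we can choose $\ell$ with coefficients at most $C\delta$ so that
\begin{equation}\label{eq:cancel}
\varepsilon\int G(x,D_t)\nu_t(x)\,dx=-ge_1^T.
\end{equation}

\textit{Step 3: positivity.} On the support of $\nu_t$ we have $|u|\leq h/2$ and $\|z\|\leq w_{t-1}/2$. Replacing $v_t$ by $v_{t-1}$ changes $u$ by at most $\delta h$ and $z$ by at most $2\delta h$. Since $\delta\leq\frac14$ and $h\leq w_{t-1}$, the support lies in $\Sigma_{t-1}$. There $Q_{t-1}\geq c_{t-1}/h$ and $\nu_t\geq\delta\chi U-C\delta/h$. Choosing $C\delta\leq c_{t-1}$ gives $Q_t\geq\delta\chi U\geq0$. Thus $Q_t$ is a probability density, and (b) holds with $c_t=\delta/2$. By \eqref{eq:force} and \eqref{eq:cancel}, $D_t$ is a critical point of $\psi_{P_t}|_\cD$. Lemma \ref{lem:mix} gives (a).

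\textit{Step 4: invisibility.} Because of the vanishing moments, each of the two terms of \eqref{eq:nu} has the form $F^{(q+1)}(u)b(z)$. Here $F$ and $b$ have compact support, $\int|F|\leq Ch^{q+1}$, and the derivatives of $b$ up to order $q+1$ are bounded by $C$. Suppose that $\gamma=\gamma(v_t,V)>0$. Normalizing the projection of $v_t$ onto $\ker\Phi$ gives a unit vector $\gamma v_t+e\in\ker\Phi$ with $e\perp v_t$. On smooth functions of $\Phi x$ we therefore have $\partial_u=-\gamma^{-1}\partial_e$. For a smooth $\zeta$ with $|\zeta|\leq1$, integration by parts, first in $u$ and then in $z$, gives
$$\Big|\int\zeta(\Phi x)F^{(q+1)}(u)b(z)\,dx\Big|=\gamma^{-q-1}\Big|\int\zeta(\Phi x)F(u)\,\partial_e^{q+1}b(z)\,dx\Big|\leq C(h/\gamma)^{q+1}.$$
Together with $\int|\nu_t|\leq C$, this proves (c).
\end{proof}

\subsection{The lower bound}

\begin{theorem}\label{thm:lower}
Let $P_*$ be regular, with $\psi_{P_*}$ of class $C^2$ near its ideal dictionary. There is $\kappa>0$ such that, for all $\varepsilon>0$ and $T\geq1$, the following holds with some $c>0$. For every $N$ and every $T$-round scheme, some $\kappa$-regular law $P$ within total variation distance $\varepsilon$ of $P_*$ satisfies
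$$\E\dist(\hat D,D_P)^2\geq c\left(N^{-1}+N^{-2T/(n-m)}\right).$$
\end{theorem}

\begin{proof}
Take $\kappa$ from Lemma \ref{lem:mix}. We may assume $\varepsilon\leq\varepsilon_0$. It suffices to prove the bound for each of the two terms separately.

Let $\eta=\eta_0N^{-1/q}$, where $\eta_0\leq\frac14$ is a constant to be chosen. For $t=1,\dots,T+1$, draw $v_t$ uniformly from the spherical cap $\{v:\|v-v_{t-1}\|\leq\delta_th_{t-1}\}$. In the \textit{true experiment}, all blocks have law $P_{T+1}$. In the \textit{auxiliary experiment}, the blocks of round $t$ have law $P_t$. We show that the two experiments are close.

For $i>t$ we have $\|v_i-v_t\|\leq h_t$ and $h_{i-1}\leq h_t$. Summing Lemma \ref{lem:slab}(c) over these $i$ gives
\begin{equation}\label{eq:tail}
\|\Phi_\sharp(P_{T+1}-P_t)\|_{\rm TV}\leq C\min\big\{1,(h_t/\gamma(v_t,V))^{q+1}\big\}.
\end{equation}
In the auxiliary experiment, condition on $v_1,\dots,v_{t-1}$, the private randomness and the first $t-1$ rounds. This determines the matrices of round $t$, while $v_t$ remains uniform on a cap of radius $\varrho=\delta_th_{t-1}$. For every subspace $V$ of dimension at most $m$ and every $y>0$,
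\begin{equation}\label{eq:cap}
\mathbb P\{\gamma(v_t,V)\leq y\}\leq C(y/h_{t-1})^q.
\end{equation}
Indeed, for $y\leq\varrho$, the points in question lie within $2y$ of a great sphere of dimension $m-1$. They are covered by $C(\varrho/y)^{m-1}$ balls of radius $Cy$, and each ball has probability at most $C(y/\varrho)^{n-1}$. For $y>\varrho$ the bound is trivial.

Apply \eqref{eq:cap} with $y=2^jh_t$, $j\geq0$. The right side of \eqref{eq:tail} has conditional mean at most
$$C\sum_{j\geq0}2^{-j(q+1)}(2^j\eta)^q\leq C\eta_0^q/N.$$
Run the two experiments with the same vectors $v_t$ and the same private randomness. While their transcripts agree, couple each measurement of the next round optimally. A round has at most $N$ blocks, so the first disagreement occurs in any given round with probability at most $C\eta_0^q$. For small $\eta_0$, the two outputs agree with probability at least $\frac34$.

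In the auxiliary experiment, $\hat D$ is independent of $v_{T+1}$ given $v_1,\dots,v_T$. If $\dist(\hat D,D_{T+1})\leq ch_T$, then $av_{T+1}$ lies within $ch_T$ of one of the $2p$ signed columns of $\hat D$. Since $v_{T+1}$ is uniform on a cap of radius $\delta_{T+1}h_T$, this has probability at most $\frac14$ for small $c$. In the true experiment, the error therefore exceeds $ch_T=cw_0\eta_0^TN^{-T/q}$ with probability at least $\frac12$. The same then holds for some fixed $v_1,\dots,v_{T+1}$, which gives the second term.

For the first term, take $\eta=\frac14$ and perform one step of the construction with $\delta_1=c/\sqrt N$ and $\|v_1-v_0\|=\delta_1h_0$. By \eqref{eq:nu}, $|\nu_1|\leq C\delta_1$. Since $P_0\geq\varepsilon Q_0$, the chi-squared divergence of $P_1$ from $P_0$ is at most $C\delta_1^2$. For small $c$, the laws of $N$ complete blocks under $P_0$ and $P_1$ are thus within total variation $\frac12$. Also, $D_1$ lies within $C\delta_1$ of $D_0$, which has finitely many copies. Hence $\dist(D_0,D_1)=\|D_0-D_1\|\geq a\delta_1h_0$. Under one of the two laws, every estimator errs by at least half this distance with probability at least $\frac14$.
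\end{proof}

\section{The Main Algorithm}\label{sec:alg}

The scheme maintains a ball that contains a copy of the ideal dictionary with high probability. The sensing stage estimates $\nabla\psi_P$ throughout a slightly larger ball, without recovering any block. The dictionary update stage then selects a smaller ball.

\subsection{A Fourier expansion of the gradient}
One measurement $\xi^Tx$ determines $e^{\ii\xi^Tx}$. We therefore expand $G$ in exponentials, keeping track of how their frequencies move with $D$.

\begin{lemma}\label{lem:fourier}
Let $\bar D\in\cD$ and $\mathcal V=\{D:\|D-\bar D\|\leq\kappa/4\}$. For each $k\geq0$, one can construct from $\bar D,\kappa,\lambda$ a number $0\leq A_k\leq C(k+1)^C2^{-k}$ and a random tuple $(W,\xi,\varphi,b)$ with the following properties. The matrix $W\in\mathbb C^{n\times p}$ has $\|W\|\leq1$, the maps $\xi:\mathcal V\to\R^n$ and $\varphi:\mathcal V\to\R$ are smooth, $b\geq1$, and
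$$\|\xi\|+\|\nabla\xi\|+\|\nabla\varphi\|\leq2^kb\ \text{ on }\mathcal V,\qquad\|b\|_{L^s}\leq Cs^2\ \text{ for all }s\geq1.$$
If $\dist(\bar D,D_P)\leq\kappa/2$ for a $\kappa$-regular law $P$, then on $B\times\mathcal V$,
\begin{equation}\label{eq:exp}
G(x,D)=\sum_{k\geq0}A_k\,\E_k\big[We^{\ii(\xi(D)^Tx+\varphi(D))}\big],
\end{equation}
where $\E_k$ averages over the tuple of level $k$.
\end{lemma}

\begin{proof}
Let $\mathcal G$ be the class of smooth compactly supported functions on $\R$ whose Fourier transform is $O(e^{-c\sqrt{|\tau|}})$ for some $c>0$. It contains the usual cutoffs built from $e^{-1/u}$, which are Gevrey functions of order two. Let $H:\R\to[0,1]$ be a step function built in this way, with $H=0$ on $(-\infty,-1]$ and $H=1$ on $[0,\infty)$.

Order the patterns with $s_{\min}(\bar D_S)\geq\kappa/2$ arbitrarily. For these patterns, the slacks and the entries of $\alpha^\sigma$ and $r^\sigma$ are affine in $x$, with coefficients bounded by $C$ in $C^1(\mathcal V)$. Define
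$$H_k^\sigma=\prod_{\ell\text{ a slack of }\sigma}H(2^k\ell),\qquad\pi_k^\sigma=H_k^\sigma\prod_{\sigma'<\sigma}(1-H_k^{\sigma'}),\qquad G^{(k)}=-\sum_\sigma\pi_k^\sigma r^\sigma(\alpha^\sigma)^T.$$
Under the hypothesis on $\bar D$, the sign pattern of $\alpha(x,D)$ is in our list and has $H_k^\sigma=1$. Hence $\sum_\sigma\pi_k^\sigma=1-\prod_\sigma(1-H_k^\sigma)=1$. Wherever $\pi_k^\sigma\neq0$, Lemma \ref{lem:lasso} gives $\|\alpha^\sigma-\alpha\|\leq C2^{-k}$. Thus $G^{(k)}\to G$. With $\Delta=\alpha^\sigma-\alpha^{\sigma'}$,
$$G^{(k)}-G^{(k-1)}=\sum_{\sigma,\sigma'}\pi_k^\sigma\pi_{k-1}^{\sigma'}\big[-r^\sigma\Delta^T+D\Delta(\alpha^{\sigma'})^T\big].$$

Wherever a weight in this sum is nonzero, every entry $\ell$ of $\Delta$ or $D\Delta$ satisfies $|\ell|\leq C_12^{-k}$. Enlarge $C_1$ so that it also bounds all slacks and all entries of $\alpha^\sigma$ and $r^\sigma$. Choose $\theta,\theta_0\in\mathcal G$ with $\theta(u)=u$ and $\theta_0(u)=H(u)$ for $|u|\leq C_1$. Put $\theta_1(u)=H(u)-H(u/2)$, which is also in $\mathcal G$. The following substitutions do not change the sum:
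\begin{itemize}
\item replace each entry $\ell$ of $\Delta$ or $D\Delta$ by $2^{-k}\theta(2^k\ell)$;
\item replace each entry $\ell$ of $r^\sigma$ or $\alpha^{\sigma'}$ by $\theta(\ell)$;
\item replace each factor $H(2^j\ell)$ by $\theta_0(\ell)+\sum_{i=1}^j\theta_1(2^i\ell)$.
\end{itemize}
After multiplying out, the increment is $2^{-k}$ times a sum of at most $C(k+1)^C$ terms. Each term is a signed matrix unit times a product of at most $C$ factors $\vartheta_i(2^{j_i}\ell_i)$. Here $\vartheta_i\in\{\theta,\theta_0,\theta_1\}$, $0\leq j_i\leq k$, and $\ell_i$ is affine in $x$ with coefficients bounded in $C^1(\mathcal V)$. The same description holds for $G^{(0)}$, with $k=0$.

Fourier inversion writes each product as
$$\int\prod_i\hat\vartheta_i(\tau_i)\ \exp\Big(\ii\sum_i\tau_i2^{j_i}\ell_i(x,D)\Big)d\tau.$$
Draw a term and a vector $\tau$ with probability proportional to $\prod_i|\hat\vartheta_i(\tau_i)|$, and let $A_k$ be $2^{-k}$ times the total mass. Let $W$ be the signed matrix unit times the phase of $\prod_i\hat\vartheta_i(\tau_i)$. Write the sum in the exponent as $\xi(D)^Tx+\varphi(D)$, and put $b=C(1+\sum_i|\tau_i|)$. The moment bound follows from the decay of the $\hat\vartheta_i$. The construction uses only $\bar D,\kappa,\lambda$.
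\end{proof}

\subsection{The sensing stage}
As $D$ ranges over a ball, the frequency $\xi(D)$ also stays in a ball. A Gaussian matrix with one spiked direction serves all of these frequencies at once.

\begin{lemma}\label{lem:spike}
Let $\xi_0\in\R^n$ and $R\geq1$. Put $\Lambda=I_n+\xi_0\xi_0^T/(R\|\xi_0\|)$, with $\Lambda=I_n$ if $\xi_0=0$. Let $\Phi=\Gamma\Lambda$, where $\Gamma$ is a BIG matrix. From $\Gamma$ and $\Phi x$ one can compute a smooth function $Z$ such that, for $x\in B$, $\|\xi-\xi_0\|\leq R$ and $s\geq1$,
$$\E Z(\xi)=e^{\ii\xi^Tx},\qquad\|Z(\xi)\|_{L^s}+\|\nabla Z(\xi)\|_{L^s}\leq CR^{q(1-1/s)}.$$
\end{lemma}

\begin{proof}
The row space $V$ of $\Gamma$ is a uniformly random $m$-dimensional subspace. Polar coordinates give a constant $c_{n,m}$ with $c_{n,m}\E\int_Vf(\zeta)\|\zeta\|^q\,d\zeta=\int_{\R^n}f$ for all integrable $f$. Choose a Schwartz function $g$ with $\int g(\zeta)e^{\ii\zeta^Tx}d\zeta=1$ for all $x\in B$. Define
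$$Z(\xi)=c_{n,m}\det\Lambda\int_Vg(\Lambda\zeta-\xi)\,e^{\ii\zeta^T\Lambda x}\,\|\zeta\|^q\,d\zeta.$$
This is computable, since $\zeta=\Gamma^Tu$ gives $\zeta^T\Lambda x=u^T\Phi x$. A change of variables proves unbiasedness and the bound for $s=1$. By interpolation, it remains to prove $|Z|+\|\nabla Z\|\leq CR^q$.

For $\zeta\in V$, put $w=1+\|\Lambda\zeta-\xi\|$. The map $\Lambda^{-1}$ is a contraction and $\|\Lambda^{-1}\xi_0\|\leq R$. Hence
$$\|\zeta\|\leq R+\|\Lambda\zeta-\xi_0\|\leq2Rw.$$
Let $\mathcal J$ be the $m$-dimensional Jacobian of $\Lambda$ on $V$. The singular values of this restriction are at least one, so $\mathcal J\geq1$ and $\|\Lambda\zeta\|\leq\mathcal J\|\zeta\|$. Thus
$$\det\Lambda=1+\frac{\|\xi_0\|}R\leq1+\frac{\|\Lambda\zeta\|+(w-1)+R}{R}\leq4\mathcal Jw.$$
At $\Lambda\zeta-\xi$ we have $|g|+\|\nabla g\|\leq Cw^{-n-2}$. It follows that
$$|Z|+\|\nabla Z\|\leq CR^q\int_V\mathcal Jw^{-m-1}d\zeta=CR^q\int_{\Lambda V}(1+\|\zeta'-\xi\|)^{-m-1}d\zeta'\leq CR^q.\qedhere$$
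\end{proof}

We now define the stage, assuming that $N$ exceeds a constant. Its inputs are a center $\bar D\in\cD$, a radius $\rho$ with $1/N\leq\rho\leq\rho_0:=\kappa/12$, and $M=\lfloor N/(T+1)\rfloor$ fresh blocks. Put $\mathcal B=\{D:\|D-\bar D\|\leq3\rho\}$. Let $K=O(\log N)$ be the largest integer with $\rho2^K\leq N^{1/q}$. Assign $M_k=\lfloor M/(2(k+1)^2)\rfloor$ blocks to each level $k=0,\dots,K$.

For each block $j$ of level $k$, draw an independent tuple from Lemma \ref{lem:fourier}, and measure the block as in Lemma \ref{lem:spike} with
\begin{equation}\label{eq:design}
\xi_0=\xi(\bar D),\qquad R=1+3\rho2^kb.
\end{equation}
In the first round, where $\rho=\rho_0$, we use $\xi_0=0$ and $R=2^kb$ instead. The matrices are then BIG matrices, so these blocks can be measured before $\bar D$ is known and the tuples can be drawn afterwards. In both cases, $\|\xi(D)-\xi_0\|\leq R\leq C(1+\rho2^k)b$ on $\mathcal B$. The gradient estimate is
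\begin{equation}\label{eq:ghat}
\hat G(D)=\operatorname{Re}\sum_{k=0}^K\frac{A_k}{M_k}\sum_{j\text{ of level }k}X_j(D),\qquad X_j(D)=W_je^{\ii\varphi_j(D)}Z_j(\xi_j(D)).
\end{equation}

We need two standard inequalities. Rosenthal's inequality \cite{JSZ} states that, for i.i.d.\ centered vectors $Y_1,\dots,Y_l$ of fixed dimension and $s\geq2$,
$$\Big\|\frac1l\sum_jY_j\Big\|_{L^s}\leq Cs\big(l^{-1/2}\|Y_1\|_{L^2}+l^{1/s-1}\|Y_1\|_{L^s}\big).$$
Morrey's inequality with exponent $2d$, followed by Jensen's inequality, gives the following for a $C^1$ function $F$ on a ball $\mathcal B'\subset\R^d$ of radius $\varrho$ and every $s\geq2d$:
\begin{equation}\label{eq:morrey}
\sup_{\mathcal B'}\|F\|\leq C_d\Big(\frac1{|\mathcal B'|}\int_{\mathcal B'}(\|F\|+\varrho\|\nabla F\|)^s\Big)^{1/s}.
\end{equation}

\begin{lemma}\label{lem:grad}
Let $P$ be $\kappa$-regular and $\dist(\bar D,D_P)\leq\rho$. For all $s\geq2$, the error $\mathcal E=\sup_{D\in\mathcal B}\|\hat G(D)-\nabla\psi_P(D)\|$ satisfies
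$$\|\mathcal E\|_{L^s}\leq Cs^C\big(N^{-1/2}+\rho N^{-1/q}(\log N)^C\big).$$
\end{lemma}

\begin{proof}
Put $R_k=1+\rho2^k$, so that $R_k^q\leq2^qN$ for $k\leq K$. Apply Lemma \ref{lem:spike} conditionally on the block and its tuple, and then use the moments of $b$. At level $k$, for each $D\in\mathcal B$, this gives
$$\|X_j(D)\|_{L^s}+2^{-k}\|\nabla X_j(D)\|_{L^s}\leq C\|b^{q+1}\|_{L^s}R_k^{q(1-1/s)}\leq Cs^CR_k^{q(1-1/s)}.$$
Let $F_k$ be the average of $X_j-\E X_j$ over level $k$. We have $M_k\geq cN/(k+1)^2$ and $(R_k^q/N)^{1-1/s}\leq C(R_k^q/N)^{1/2}$. Rosenthal's inequality therefore gives
$$\|F_k(D)\|_{L^s}+2^{-k}\|\nabla F_k(D)\|_{L^s}\leq Cs^C(k+1)^2(R_k^q/N)^{1/2}.$$
Every point of $\mathcal B$ lies in a ball $\mathcal B'\subseteq\mathcal B$ of radius $\rho2^{-k}$. Apply \eqref{eq:morrey} with $d=np$ and exponent $s'=s+k+2d$, and enlarge the domain of integration to $\mathcal B$. Since $(|\mathcal B|/|\mathcal B'|)^{1/s'}=(3\cdot2^k)^{d/s'}\leq C$, taking moments of order $s'$ gives
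\begin{equation}\label{eq:sup}
\Big\|\sup_{\mathcal B}\|F_k\|\Big\|_{L^s}\leq Cs^C(k+1)^C(R_k^q/N)^{1/2}.
\end{equation}
By \eqref{eq:exp}, the bias of $\hat G$ is at most $\sum_{k>K}A_k\leq C(\log N)^C\rho N^{-1/q}$. By \eqref{eq:sup}, the random part has $L^s$ norm at most
$$Cs^CN^{-1/2}\sum_{k\leq K}(k+1)^C2^{-k}\big(1+(\rho2^k)^{q/2}\big).$$
For $q=1$ the sum is bounded. For $q\geq2$, the claim follows from $2^{-k}(\rho2^k)^{q/2}=\rho(\rho2^k)^{q/2-1}\leq\rho N^{1/2-1/q}$.
\end{proof}

\subsection{The dictionary update stage}
We select a dictionary from which no other nearby dictionary appears to be steeply downhill. Define
$$\hat S(D)=\sup_{D'\in\cD\cap\mathcal B,\ D'\neq D}\ \int_0^1\Big\langle\hat G(D'+u(D-D')),\frac{D-D'}{\|D-D'\|}\Big\rangle du.$$
Let $D^+$ minimize $\hat S$, to within $1/N$, over $\{D\in\cD:\|D-\bar D\|\leq\rho\}$.

Suppose that $\dist(\bar D,D_P)\leq\rho$. Each integral differs from $(\psi_P(D)-\psi_P(D'))/\|D-D'\|$ by at most $\mathcal E$. Some copy of $D_P$ is feasible and has $\hat S\leq\mathcal E$, so $\hat S(D^+)\leq\mathcal E+1/N$. The copy of $D_P$ nearest to $D^+$ is within $2\rho$ of $D^+$, and hence lies in $\mathcal B$. Using it as $D'$ and applying (R1) gives
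\begin{equation}\label{eq:update}
\kappa\dist(D^+,D_P)\leq2\mathcal E+1/N.
\end{equation}

The first center comes from a pilot estimate based on $M$ further blocks with BIG measurements. Put $\epsilon_1=\kappa\rho_0^2/6$. By the Arzel\`a--Ascoli and Stone--Weierstrass theorems, there is a finite set of real trigonometric polynomials such that each $L(\cdot,D)$ is uniformly within $\epsilon_1$ of one of them, $f_D$, on $B$. Lemma \ref{lem:spike}, with $\xi_0=0$ and a constant $R$, gives unbiased estimates of their means with variance at most $C/N$. By Chebyshev's inequality, all these estimates are within $\epsilon_1$ with probability at least $1-C/N$. Let $D^{(0)}\in\cD$ minimize the estimated mean of $f_D$. On this event, $\psi_P(D^{(0)})-\psi_P(D_P)\leq4\epsilon_1$, and so $\dist(D^{(0)},D_P)\leq\rho_0$.

Algorithm \ref{alg} collects the steps. The constant $C_2$ is chosen in the proof below.

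\begin{algorithm}[htb]
\caption{Estimating the ideal dictionary in $T$ rounds.}\label{alg}
\begin{algorithmic}
\REQUIRE $N$, $T$, $\lambda$, $\kappa$
\STATE Round $1$: measure $2M$ blocks with BIG matrices. Compute $D^{(0)}$ from $M$ of them.
\FOR{$t=1,\dots,T$}
\STATE Set $\bar D=D^{(t-1)}$ and $\rho=\rho_{t-1}$.
\STATE If $t=1$, use the other $M$ blocks of round $1$. Otherwise measure fresh blocks using \eqref{eq:design}.
\STATE Form $\hat G$ by \eqref{eq:ghat} and set $D^{(t)}=D^+$.
\STATE Set $\rho_t=C_2(\log N)^{C_2}(N^{-1/2}+\rho_{t-1}N^{-1/q})$.
\ENDFOR
\RETURN $\hat D=D^{(T)}$
\end{algorithmic}
\end{algorithm}

\subsection{Accuracy}
\begin{theorem}\label{thm:upper}
For all $\kappa$ and $T$ there is a constant $C$ such that, for every $N\geq2$, some $T$-round scheme satisfies
$$\E\dist(\hat D,D_P)^2\leq C\left(N^{-1}+(\log N)^CN^{-2T/(n-m)}\right)$$
for all $\kappa$-regular laws $P$.
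\end{theorem}

\begin{proof}
The squared error is at most $4p$, so we may assume that $N$ is large. Then all radii lie in $[1/N,\rho_0]$, and Algorithm \ref{alg} uses at most $(T+1)M\leq N$ blocks.

Condition on the data used to compute $D^{(t-1)}$, and suppose that $\dist(D^{(t-1)},D_P)\leq\rho_{t-1}$. Apply \eqref{eq:update}, Lemma \ref{lem:grad} with $s=\log N$, and Markov's inequality. If $C_2$ is large, then $\dist(D^{(t)},D_P)\leq\rho_t$ except with probability $1/N$. Hence, outside an event of probability $C/N$,
$$\dist(D^{(T-1)},D_P)\leq\rho_{T-1}\leq C(\log N)^C\big(N^{-1/2}+N^{-(T-1)/q}\big).$$
For the last update, use Lemma \ref{lem:grad} with $s=2$. This gives
$$\E\dist(\hat D,D_P)^2\leq\frac CN+C(\log N)^CN^{-2/q}\big(N^{-1}+N^{-2(T-1)/q}\big).$$
Since $(\log N)^CN^{-2/q}$ is bounded, the theorem follows.
\end{proof}

\section{Consequences and an Example}\label{sec:results}

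\subsection{The ideal dictionary of the observed image}
The benchmark in \cite{AR} is computed from the image itself. Accordingly, let $D_{\rm im}$ minimize $\psi_N(D)=\frac1N\sum_jL(x_j,D)$ over $\cD$.

\begin{corollary}\label{cor:image}
Theorem \ref{thm:upper} holds with $D_{\rm im}$ in place of $D_P$. If $2T<n-m$, so does Theorem \ref{thm:lower}, for all sufficiently large $N$.
\end{corollary}

\begin{proof}
By the triangle inequality in $L^2$, it suffices to show $\E\dist(D_{\rm im},D_P)^2\leq C/N$ for $\kappa$-regular $P$. Apply Chebyshev's inequality to the exact sample means of the pilot functions. With probability at least $1-C/N$, we have $\sup_\cD|\psi_N-\psi_P|\leq3\epsilon_1$ and hence $\dist(D_{\rm im},D_P)\leq\rho_0$.

Now take $\bar D=D_P$ and $\rho=\rho_0$. At every level $k\geq0$, use all $N$ blocks with $X_j(D)=\E_k[We^{\ii(\xi(D)^Tx_j+\varphi(D))}]$. Then $\|X_j\|+2^{-k}\|\nabla X_j\|\leq C$, so the proof of \eqref{eq:sup} applies with $R_k=1$. Summing over $k$ in \eqref{eq:exp} shows that $\mathcal E'=\sup_{\mathcal B}\|\nabla\psi_N-\nabla\psi_P\|$ satisfies $\|\mathcal E'\|_{L^2}\leq CN^{-1/2}$. On the event above, the nearest copy of $D_{\rm im}$ satisfies
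$$\kappa\|D_{\rm im}-D_P\|^2\leq(\psi_P-\psi_N)(D_{\rm im})-(\psi_P-\psi_N)(D_P)\leq\mathcal E'\|D_{\rm im}-D_P\|.\qedhere$$
\end{proof}

\subsection{A regular law in every dimension}
We check that the hypotheses of Theorem \ref{thm:lower} can be met for all $n\geq2$, $p\geq1$ and $\lambda<\frac12$. Let $k=\min(n,p)$ and $a=\sqrt{p/k}$. Let $P_*$ be uniform on $e_1,\dots,e_k$, and let $D_*$ have columns $ae_1,\dots,ae_k$, followed by zero columns if $p>n$.

Put $m_j=\max_i|D_{ji}|$. Restricting \eqref{eq:dual} to multiples of $e_j$ gives $L(e_j,D)\geq f(m_j^2)$, where $f(y)=\frac12$ for $y\leq\lambda^2$ and $f(y)=\lambda/\sqrt y-\lambda^2/(2y)$ otherwise. Equality holds at $D_*$. The function $f$ is concave up to $16\lambda^2/9<a^2$ and has $f''>0$ beyond that point. At $y=0$, it exceeds its tangent at $a^2$ by $(1-\lambda/a)(\frac12-\lambda/a)>0$. It therefore exceeds this tangent by at least $c(y-a^2)^2$ on $[0,p]$. Since $f'(a^2)<0$, every $D\in\cD$ satisfies
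$$\psi_{P_*}(D)-\psi_{P_*}(D_*)\geq c\Big(p-\sum_{j\leq k}m_j^2\Big)+c\sum_{j\leq k}(m_j^2-a^2)^2\geq0.$$
Near $D_*$ we have $m_j=D_{jj}$, so this bound is at least $c\|D-D_*\|^2$. At any minimizer, each of the first $k$ rows has a single nonzero entry $\pm a$, and the other rows vanish. The residual of $e_j$ is then $(\lambda/a)e_j$, so $e_j$ lies in the range of $D$. Hence the $k$ nonzero entries lie in distinct columns, and $D$ is a copy of $D_*$. Compactness gives (R1).

The nonzero columns are orthogonal and the zero columns are never active, which gives (R2). Finally, all slacks at $(e_j,D_*)$ are positive, so $\psi_{P_*}$ is smooth near $D_*$.

\subsection{Discussion}
Consider $8\times8$ blocks at $50\%$ sampling, the highest ratio tested in \cite{AR}. Then $n-m=32$. Over regular laws, no design fixed in advance has a worst-case squared error smaller than order $N^{-1/16}$. Fifteen rounds cannot reach $1/N$, and seventeen do. With one measurement per block, $32$ rounds reach $1/N$, a rate that a single round cannot reach with $61$ measurements per block.

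This is consistent with the one-step bound of \cite{AR}. Once the coefficients are given, the objective is quadratic and has no kinks. Corollary \ref{cor:image} shows that, for $n-m\geq3$, the rate of that bound cannot extend uniformly to the whole learning problem.

\section{Conclusion}\label{sec:concl}
For regular block distributions in fixed dimension, the optimal exponent of the squared error after $T$ rounds is $\min\{1,2T/(n-m)\}$. BIG measurements already achieve the best exponent available to a design fixed in advance. Feedback to the sensor improves it, and finitely many rounds recover the complete-data rate. Two questions remain.

\begin{itemize}
\item \textit{Logarithms}: Our bounds match up to constants when $2T>n-m$. Otherwise they differ by a power of $\log N$. In particular, we do not decide whether exactly $(n-m)/2$ rounds suffice for the rate $1/N$.
\item \textit{Efficiency}: Algorithm \ref{alg} enumerates sign patterns and searches over dictionaries, and our constants grow very rapidly with $p$. A practical scheme with the same exponent would need further ideas.
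\end{itemize}

\end{document}
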